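# A Coupling Proof of Stability for Regularised Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the stability of the density estimator of Burger, Franek and Schönlieb, which minimises half the squared Wasserstein distance to the data plus $\epsilon$ times a regulariser. On a bounded domain $\Omega$, and for every convex regulariser, the symmetric Bregman distance of two minimisers is at most $\operatorname{diam}(\Omega)/\epsilon$ times the 1-Wasserstein distance of the data. The proof tests minimality with a mixture of two transport plans and uses no duality.

The estimate was originally stated with the 2-Wasserstein distance and without the factor $\operatorname{diam}(\Omega)$. That statement follows from ours when $\operatorname{diam}(\Omega)\le1$. We show that it is false on every domain of larger diameter, and that our constant is optimal. We also give short proofs of existence, for the five standard regularisers on Lipschitz domains, and of uniqueness, for strictly convex regularisers.

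**AMS Subject Classification:** 49Q22, 65J20, 62G07

**Keywords:** Optimal transport, Density estimation, Bregman distance, Stability.

## 1 Introduction

A density estimator should accept discrete as well as continuous data, and its output should depend stably on them. Burger, Franek and Schönlieb [3] proposed to estimate a density from a probability measure $\nu$ on an open bounded set $\Omega\subset\mathbb R^d$ by solving

$$J_\nu(u):=\frac12W_2(\nu,u\mathcal L^d)^2+\epsilon E(u)\to\min_u \tag{1.1}$$

over probability densities $u$, where $\epsilon>0$. Their examples of regularisers $E$ are

$$|Du|(\Omega),\quad \frac12\int_\Omega|\nabla u|^2dx,\quad \int_\Omega\frac{|\nabla u|^2}{u}dx,\quad \frac12\int_\Omega u^2dx,\quad \int_\Omega u\ln u\,dx. \tag{1.2}$$

Their analysis leads up to a stability theorem [3, Theorem 2.7], which also contains the uniqueness of minimisers. It asserts that, for differentiable and strictly convex $E$, minimisers $u_1,u_2$ for data $\nu_1,\nu_2$ satisfy

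$$D_E(u_1,u_2)=\langle E'(u_1)-E'(u_2),u_1-u_2\rangle\le\frac1\epsilon W_2(\nu_1,\nu_2). \tag{1.3}$$

This theorem is our subject. Throughout, $R$ denotes the diameter of $\Omega$. All comments on [3] refer to the preprint of March 2011; we have not compared it with the journal version.

**State of the art.** The argument in [3] passes through Kantorovich duality, optimality conditions for the potentials, $c$-transforms and the Kantorovich–Rubinstein theorem. In its last step $|x-y|^2$ is treated as a metric, which it is not.

The closest valid result known to us is due to Bigot, Cazelles and Papadakis [2, Theorem 3.3] and concerns penalised barycenters. For a single measure, and in our normalisation, it gives (1.3) with an additional factor $2R$ when $E$ is a smooth integral functional. It rests on a subgradient inequality for optimal Kantorovich potentials [2, Theorem 2.11]. Chizat [6, Theorem 4.1] has related bounds in $W_1$ for entropic penalties. Estimates for fidelities that are powers of a metric go back to Pöschl [8], as pointed out in [3]. Treating $W_2$ as an abstract metric and using the triangle inequality again leads to the factor $2R$.

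**Stability by coupling.** We prove, for every convex $E$, that

$$D_E(u_1,u_2)\le\frac R\epsilon W_1(\nu_1,\nu_2)\le\frac R\epsilon W_2(\nu_1,\nu_2). \tag{1.4}$$

The factor $R$ cannot be removed: **as printed, (1.3) is false whenever $R>1$**, already for the log-entropy and two point masses. Thus (1.4) gives (1.3) on every domain on which (1.3) is valid, and gives the optimal constant on all others. It does so with a smaller distance on the right-hand side, and without differentiability or strict convexity.

The proof needs only the existence of optimal plans and the gluing lemma. No dual variables have to be constructed or estimated, and no Euler–Lagrange equation has to be justified.

The ingredients are not new in themselves. Adding two optimality inequalities is the usual monotonicity argument, used also in [3]. Carrying a plan from one marginal to another by gluing is the "shadow" construction of Eckstein and Nutz [7]. An infinitesimal counterpart of the inner product in (2.5) below appears in [5, Proposition 3.5], where it serves to prove contraction in $W_2$ under convexity along generalised geodesics. Our contribution is to insert the glued plan directly into (1.1), which yields the sharp Bregman estimate in one step.

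**Organization of the paper.** Section 2 treats existence, uniqueness and stability, and then random sampling. The stability proof in section 2.3 depends only on section 2.1. In section 3 we compute explicit solutions which show that (1.4) is sharp.

## 2 Analysis of the Variational Problem

### 2.1 Preliminaries

Let $\Omega\subset\mathbb R^d$ be nonempty, open and bounded, and let $\mathcal K\subset L^1(\Omega)$ be the set of probability densities. We identify $u\in\mathcal K$ with $u\mathcal L^d$. The regulariser $E:\mathcal K\to(-\infty,+\infty]$ is convex and not identically $+\infty$. In particular, minimisers of (1.1) have finite energy.

#### 2.1.1 The Wasserstein distance

A plan between two probability measures $\mu,\nu$ on $\Omega$ is the law of a pair $(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$. For $p=1,2$,

$$W_p(\mu,\nu)^p=\min\mathbb E|X-Y|^p,$$

where the minimum is over all plans and is attained [10, Theorem 4.1]. The Cauchy–Schwarz inequality gives $W_1\le W_2$.

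**Lemma 2.1** (Gluing lemma, [9, Lemma 7.6]). *Let $A,B,C$ be Polish spaces. If two probability measures on $A\times B$ and $B\times C$ have the same marginal on $B$, then both are marginals of one probability measure on $A\times B\times C$.*

#### 2.1.2 The Bregman distance

For $u,v\in\mathcal K$ of finite energy, convexity ensures that the monotone limit

$$E'(u;v-u):=\lim_{t\downarrow0}\frac{E(u+t(v-u))-E(u)}t$$

exists in $[-\infty,E(v)-E(u)]$. We set

$$D_E(u_1,u_2):=-E'(u_1;u_2-u_1)-E'(u_2;u_1-u_2)\in[0,+\infty]. \tag{2.1}$$

If $E$ is differentiable at $u_1$ and $u_2$, this is the symmetric Bregman distance in (1.3).

### 2.2 Existence and Uniqueness

The following statement contains Theorems 2.2 and 2.3 of [3]. We use the direct method. No limits of transport plans are needed, because the fidelity is continuous in $L^1$.

**Theorem 2.2.** *Let $\nu$ be a probability measure on $\Omega$ and let $\epsilon>0$.*

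*(i) If $\Omega$ is a Lipschitz domain and $E$ is one of the functionals (1.2), then (1.1) has a minimiser.*

*(ii) If $E$ is strictly convex, then (1.1) has at most one minimiser.*

*Proof.* Put $F(u)=\frac12W_2(\nu,u)^2$. Convex combinations of plans are plans, so $F$ is convex. This proves (ii).

Given $u,v\in\mathcal K$, leave the common mass $\min(u,v)$ at rest and move the remaining mass $\frac12\|u-v\|_{L^1}$ in any way. This gives the standard bound

$$W_2(u,v)^2\le\tfrac12R^2\|u-v\|_{L^1}.$$

By the triangle inequality for $W_2$, the function $F$ is therefore continuous on $\mathcal K$. For the total variation, the sets $\{u\in\mathcal K:E(u)\le c\}$ are compact in $L^1(\Omega)$, by lower semicontinuity and the compact embedding $BV(\Omega)\subset L^1(\Omega)$ [1, Chapter 3]. Since $F\ge0$ is continuous, the sublevel sets of $J_\nu$ are compact too, and the minimum is attained.

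The same argument applies to the Dirichlet energy and to the Fisher information, understood as $4\int|\nabla\sqrt u|^2dx$. Both are lower semicontinuous in $L^1$, and both control the total variation on $\mathcal K$ by the Cauchy–Schwarz inequality.

For the last two functionals in (1.2), the sublevel sets are convex, closed by Fatou's lemma, and uniformly integrable. Hence they are weakly compact in $L^1$. Being convex and continuous, $F$ is weakly lower semicontinuous, and we conclude as before. $\square$

### 2.3 Stability

We now come to the main result.

**Theorem 2.3.** *Let $\Omega$ have diameter $R$, let $E$ be convex and let $\epsilon>0$. Let $u_1,u_2$ be minimisers of (1.1) for probability measures $\nu_1,\nu_2$ on $\Omega$. Then*

$$D_E(u_1,u_2)\le\frac R\epsilon W_1(\nu_1,\nu_2). \tag{2.2}$$

*In particular, (1.3) holds if $R\le1$.*

*Proof.* Fix any plan $\gamma$ between $\nu_1$ and $\nu_2$. Applying Lemma 2.1 twice, we find random variables $X_1,Y_1,Y_2,X_2$ such that $(Y_1,Y_2)$ has law $\gamma$ and each $(X_i,Y_i)$ is optimal for $W_2(u_i,\nu_i)$.

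For $0<t<1$ the mixture

$$(1-t)\operatorname{law}(X_1,Y_1)+t\operatorname{law}(X_2,Y_1)$$

is a plan between $u^t=u_1+t(u_2-u_1)$ and $\nu_1$. Hence $J_{\nu_1}(u_1)\le J_{\nu_1}(u^t)$ implies

$$\frac12\mathbb E|X_1-Y_1|^2+\epsilon E(u_1)\le\frac{1-t}2\mathbb E|X_1-Y_1|^2+\frac t2\mathbb E|X_2-Y_1|^2+\epsilon E(u^t). \tag{2.3}$$

Rearranging, dividing by $t$ and letting $t\downarrow0$, we get

$$-\epsilon E'(u_1;u_2-u_1)\le\frac12\mathbb E\left(|X_2-Y_1|^2-|X_1-Y_1|^2\right). \tag{2.4}$$

Add the same inequality with the indices exchanged. On expanding the squares, the terms $|X_i|^2$ and $|Y_i|^2$ cancel, which leaves

$$\epsilon D_E(u_1,u_2)\le\mathbb E\big[(X_1-X_2)\cdot(Y_1-Y_2)\big]. \tag{2.5}$$

Since $|X_1-X_2|\le R$, the right-hand side is at most $R\,\mathbb E|Y_1-Y_2|$. Minimising over $\gamma$ gives (2.2). $\square$

**Remark 2.4.** For nondifferentiable $E$, such as the total variation, [3, (2.27)] considers the quantity $\langle p_1-p_2,u_1-u_2\rangle$, where the subgradients $p_i\in\partial E(u_i)$ are those of the dual optimality conditions. This quantity obeys the same bound.

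The conditions say that there are bounded Borel functions with $\varphi_i(x)+\psi_i(y)\le\frac12|x-y|^2$ such that

$$\int\varphi_iu_i\,dx+\int\psi_i\,d\nu_i=\frac12W_2(u_i,\nu_i)^2,\qquad \epsilon\langle p_i,u_i-v\rangle\le\int\varphi_i(v-u_i)\,dx$$

for all $v\in\mathcal K$ of finite energy. (See [4, Theorem 1.1] for their derivation for the total variation, with convex $\Omega$ and absolutely continuous data.) Given such $p_i$, we have

$$\epsilon\langle p_1,u_1-u_2\rangle\le\mathbb E\big[\varphi_1(X_2)+\psi_1(Y_1)\big]-\frac12W_2(u_1,\nu_1)^2\le\frac12\mathbb E\left(|X_2-Y_1|^2-|X_1-Y_1|^2\right).$$

This replaces (2.4), and the rest of the proof is unchanged.

### 2.4 Random Sampling

In [3, (2.33)] the stability estimate is applied to empirical measures with $W_2^2$ in place of $W_2$. We shall see in section 3 that this squared version of (1.3) also fails for general $E$. For a true density of finite energy, however, the convergence it would imply follows from (2.5).

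**Corollary 2.5.** *Let $E\ge0$ be convex and let $\nu=\hat u\mathcal L^d$ with $E(\hat u)<\infty$. Let $\nu^N$ be any probability measure on $\Omega$, and let $u^\epsilon,u^{\epsilon,N}$ be minimisers of (1.1) for $\nu,\nu^N$. With $\kappa=W_2(\nu,\nu^N)^2/\epsilon$,*

$$D_E(u^\epsilon,u^{\epsilon,N})\le2\kappa+2\sqrt{2E(\hat u)\,\kappa}. \tag{2.6}$$

*Proof.* Put $\delta=W_2(\nu,\nu^N)$ and $s=\sqrt{2\epsilon E(\hat u)}$. Comparing both minimisers with $\hat u$ gives

$$W_2(\nu,u^\epsilon)\le s,\qquad W_2(\nu^N,u^{\epsilon,N})\le\sqrt{\delta^2+s^2}\le\delta+s.$$

Take $\gamma$ optimal for $W_2$ in (2.5). Minkowski's inequality along the chain $X_1,Y_1,Y_2,X_2$ yields $\|X_1-X_2\|_{L^2}\le2\delta+2s$. By the Cauchy–Schwarz inequality, $\epsilon D_E\le2\delta(\delta+s)$, which is (2.6). $\square$

If $\nu^N$ is the empirical measure of a sample, Jensen's inequality shows that the expectation of the right-hand side of (2.6) tends to zero whenever $\mathbb E\,W_2(\nu,\nu^N)^2/\epsilon\to0$. The log-entropy is bounded below on $\mathcal K$, so it is covered after adding a constant.

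## 3 Explicit Solutions

To test the sharpness of Theorem 2.3 we take point masses as data, together with the strictly convex regulariser

$$E_V(u)=\int_\Omega u\ln u\,dx+\int_\Omega Vu\,dx,$$

where $V$ is bounded and continuous.

There is only one plan between $u$ and a point mass $\delta_y$. Hence $J_{\delta_y}(u)$ equals, up to a constant, $\epsilon$ times the relative entropy of $u$ with respect to the density

$$u_y(x)=\frac1{Z_y}\exp\left(-\frac{|x-y|^2}{2\epsilon}-V(x)\right),\qquad x\in\Omega,$$

where $Z_y$ normalises the mass. Thus $u_y$ is the unique minimiser. It is bounded above and away from zero, and $E_V'(u_y)=1+\ln u_y+V$.

Take $y_1,y_2\in\Omega$, and write $u_i=u_{y_i}$ and $m_i=\int_\Omega x\,u_i\,dx$. Since $\int(u_1-u_2)\,dx=0$,

$$\epsilon D_{E_V}(u_1,u_2)=\epsilon\int_\Omega(\ln u_1-\ln u_2)(u_1-u_2)\,dx=(m_1-m_2)\cdot(y_1-y_2). \tag{3.1}$$

So equality holds in (2.5). The data satisfy $W_1(\delta_{y_1},\delta_{y_2})=W_2(\delta_{y_1},\delta_{y_2})=|y_1-y_2|$.

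**Proposition 3.1.** *Let $\Omega$ be open and bounded with diameter $R$, and let $0<C<R$. Then the inequality*

$$D_{E_V}(u_1,u_2)>\frac C\epsilon W_2(\delta_{y_1},\delta_{y_2})$$

*holds*

*(i) for the log-entropy, $V=0$, with suitable $y_1,y_2\in\Omega$ and all small $\epsilon$;*

*(ii) for any prescribed sufficiently small distance $h=|y_1-y_2|>0$, with suitable $y_1,y_2,\epsilon$ and $V$.*

*Proof.* We use the following elementary fact. If $g$ is bounded and continuous on $\Omega$ and $\eta>0$, then the probability density proportional to $e^{g/\epsilon}$ gives the set $\{g<\sup g-\eta\}$ a mass tending to zero as $\epsilon\to0$. Indeed, this mass is at most

$$e^{-\eta/(2\epsilon)}\,\frac{|\Omega|}{|\{g>\sup g-\eta/2\}|},$$

and the set in the denominator is open and nonempty.

Choose $a,b\in\Omega$ with $|a-b|>C$.

(i) Let $y_1=a$ and $y_2=b$. As $\epsilon\to0$, the fact above gives $m_i\to y_i$. By (3.1), $\epsilon D_{E_0}\to|a-b|^2>C|a-b|$.

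(ii) Put $e=(a-b)/|a-b|$ and fix $z\in\Omega$. For small $h$ the points $y_1=z+\frac h2e$ and $y_2=z-\frac h2e$ lie in $\Omega$. Take $V(x)=-|x-z|^2/(2\epsilon)$. Then $u_1$ and $u_2$ are proportional to $\exp(\pm h\,e\cdot x/(2\epsilon))$, respectively. Letting $\epsilon\to0$ with $h$ fixed, we obtain from (3.1)

$$\frac{\epsilon D_{E_V}(u_1,u_2)}h=e\cdot(m_1-m_2)\longrightarrow\sup_{x\in\Omega}e\cdot x-\inf_{x\in\Omega}e\cdot x\ge|a-b|>C.\qquad\square$$

By (i), the constant $R$ in (1.4) is optimal on every domain, and (1.3) fails whenever $R>1$. For instance, on $\Omega=(-2,2)$ with data $\delta_{1}$ and $\delta_{-1}$ we have $\epsilon D_{E_0}\to4$, whereas $W_2=2$.

By (ii), no estimate $D_E\le C'W_2^2/\epsilon$ with $C'$ depending only on $\Omega$ holds for all differentiable, strictly convex $E$. This does not exclude such an estimate for particular regularisers.

**Remark 3.2.** The examples do not depend on the singularity of $s\ln s$ at zero. Choose a compact interval in $(0,\infty)$ containing the values of $u_1$ and $u_2$, and replace $s\ln s$ outside it by its second-order Taylor polynomials at the endpoints. The new regulariser is Fréchet differentiable and strongly convex on $L^2(\Omega)$.

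The derivative of the convex objective at $u_i$ is still the constant function $\frac12|x-y_i|^2+\epsilon(1+\ln u_i+V)$. Hence the $u_i$ remain the minimisers, and (3.1) is unchanged.

## 4 Conclusions

For convex regularisers on bounded domains, stability of the model (1.1) follows by mixing two glued transport plans and adding the resulting inequalities. The argument gives the optimal constant $\operatorname{diam}(\Omega)$, and the estimate stated in [3] holds for all admissible regularisers precisely when this constant is at most one. The same inequality (2.5) controls the sampling error when the true density has finite energy.
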